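# Numerically Stable Computation of Generalized Inverses by Matrix Multiplications Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether matrix multiplications alone can compute a generalized inverse with mixed forward–backward stability, so that the output is nearly the generalized inverse of a nearby input. We work in the normwise rounding error model with precision $u$. For hyperpower iterations the answer is no, and no fixed number of extra products helps. Every superlinear loop of fixed length in $A$, $X$ and their conjugate transposes can lose a factor of order $\kappa$, the condition number, in one of its two residuals. We then prove that a coupled iteration is stable for the Moore–Penrose inverse of a matrix of any shape and rank, and extend it to outer inverses. We assume that the extreme nonzero singular values are known within a constant factor and that $u\kappa$ is small up to logarithmic factors. For every fixed $\varepsilon>0$, the stable Moore–Penrose algorithm needs only $(1+\varepsilon)\log_2\kappa+O(\log\log(1/u))$ products. The coefficient 1 is optimal for non-adaptive algorithms, even in exact arithmetic.

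## 1. The Subject, Motivation, Earlier Work, and New Results

### 1.1 Generalized inverses in finite precision

Iterations built from matrix products are popular for generalized inverses because they are simple and run well in parallel. Pan, Soleymani and Zhao [13] gave a hyperpower iteration (PM) of order 18 with seven products per loop. They stabilized it by appending the step $X\mapsto XAX$. Stability there means that, to first order, a perturbation of the limit does not grow in later loops.

Direct methods are held to a stricter standard. Call $X$ an **$\eta$-stable** Moore–Penrose inverse of $A$ if some $\tilde A$ of the same rank satisfies

$$\|\tilde A-A\|\le\eta\|A\|,\qquad \|X-\tilde A^\dagger\|\le\eta\|A^\dagger\|. \tag{1.1}$$

For a nonsingular $A$ with condition number $\kappa\le 1/(2\eta)$, this bounds both $\|I-AX\|$ and $\|I-XA\|$ by $3\eta\kappa$. A forward error of the same quality guarantees only $O(\eta\kappa^2)$.

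Our question is how many extra products it costs to obtain (1.1) with $\eta$ close to the working precision.

### 1.2 The rounding model and the outer inverse

Throughout, $\|\cdot\|$ is the spectral norm and $\sigma_i(\cdot)$ is the $i$th largest singular value, taken to be zero beyond the size of the matrix. Algorithms use products, linear combinations and conjugate transposes, and only products are counted. Transposition is exact, and

$$\|\mathrm{fl}(BC)-BC\|\le u\|B\|\|C\|,\qquad \|\mathrm{fl}(\alpha B+\beta C)-\alpha B-\beta C\|\le u(\|\alpha B\|+\|\beta C\|). \tag{1.2}$$

Here $u\le1/4$ is the unit roundoff times a polynomial in the dimensions. This model covers conventional and Strassen-type multiplication [3, 7].

For $A\in\mathbb C^{m\times n}$, the outer inverse $A^{(2)}_{T,S}$ is the solution of $XAX=X$ with range $T$ and null space $S$. Choose orthonormal bases adapted to $S^\perp\oplus S$ and $T\oplus T^\perp$. Then it exists exactly when the leading block $A^{11}$ is invertible, and

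$$A^{(2)}_{T,S}=\operatorname{diag}\big((A^{11})^{-1},0\big)=(P_{S^\perp}AP_T)^\dagger, \tag{1.3}$$

where $P_{S^\perp}$ and $P_T$ are orthogonal projectors. As in [13], the subspaces are given as the range $R(G)$ and null space $N(G)$ of a matrix $G$.

### 1.3 The known algorithms

The hyperpower iteration of order $p$ is

$$X_{k+1}=X_k(I+R_k+\dots+R_k^{p-1}),\qquad R_k=I-AX_k. \tag{1.4}$$

Its error growth for rank-deficient $A$ was studied in [16, 12]. Pan and Schreiber [12] also introduced a Chebyshev acceleration that needs about $2\log_2\kappa$ products. Efficient high-order schemes appear in [13, 14], and a recent floating point analysis of the case $p=2$ in [15].

It is well known that Newton's iteration, like most direct methods, controls only one of the two residuals [4, §4], [5]. Property (1.1) is known for inversion through bidiagonalization [2], and it is the hypothesis on inversion used in the analysis of Newton's method for the polar decomposition [2, 9]. Recursive inversion by fast multiplication has the weaker property of logarithmic stability [3]. We know of no earlier proof of (1.1) for an algorithm made of the operations (1.2), and of no obstruction covering all loops of fixed length.

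### 1.4 The results

Put $\ell=\log_2\kappa+\log_2\log_2(1/u)$.

1. If $\ell^2u\kappa$ is small and $\|A\|$, $\|A^\dagger\|$ are known within a constant factor, a coupled iteration satisfies (1.1) with $\eta=O(\ell^2u)$ (Theorem 4.1). The rank need not be known.
2. Under a corresponding precision condition, outer inverses can be computed stably with respect to independent perturbations of $A$ and $G$ (Theorem 5.1). No assumption on the location of the eigenvalues of $AG$ is needed.
3. For the Moore–Penrose inverse, stability costs nothing in the leading term of the product count (Theorem 6.1).
4. In the model (1.2), a superlinear loop in $A$ and $X$ needs $\Omega(\log\kappa)$ products to keep both residuals below $u\kappa^{1+o(1)}$, even if it is started at the exact inverse (Theorem 7.1).

### 1.5 Organization

Section 2 describes the algorithm and Section 3 analyzes its convergence. Sections 4 and 5 prove stability. Section 6 counts products, Section 7 proves the obstruction, and Section 8 concludes.

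## 2. A Coupled Iteration

Call a real polynomial $h$ **admissible** if $\lambda:=h(0)>1$ and

$$1\le h(\sigma^2)\le\lambda,\qquad \sigma h(\sigma^2)\le1\qquad(0\le\sigma\le1). \tag{2.1}$$

An example is $(3-t)/2$. Fix an admissible $h$ and a scheme for evaluating it. Given $A$ with $\|A\|\le1$ and a number $\kappa\ge2$, set $U_0=A$, $Z_0=I$, and compute

$$H_k=h_k(U_k^*U_k),\qquad U_{k+1}=U_kH_k,\qquad Z_{k+1}=Z_kH_k \tag{2.2}$$

in three stages:

| Stage | $h_k(t)$ | Number of loops |
|---|---|---|
| 1 | $h(t)$ | $K_1=\lceil\log_\lambda\kappa\rceil$ |
| 2 | $(3-t)/2$ | $K_2$ |
| 3 | $t(5-3t)/2$ | $K_3=\lceil\log_2\log_2(1/u)\rceil$ |

Write $K=K_1+K_2$ and $N=K+K_3$. The output is $X=Z_NU_N^*$.

The number $K_2$ depends only on $h$. Choose $a\ge2\lambda$ with $h(\sigma^2)\ge\lambda/(1+a\sigma)$ on $[0,1]$, and put $s_*=\frac12\big(1+\frac a{\lambda-1}\big)^{-1}$. Then $K_2$ is the number of steps in which $\sigma\mapsto\sigma(3-\sigma^2)/2$ takes $s_*$ above $0.999$.

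The ingredients of (2.2) are classical. The recurrence for $U_k$ is an orthogonalization of Kovarik–Björck–Bowie type [10, 1]. Applying the same factors to two sequences is Goldschmidt's device [6], familiar from coupled square root iterations [8]. Stage 3 suppresses small singular values in the spirit of [12]. The requirement $h\ge1$ follows Nakatsukasa and Higham [11], whose stability criterion for polar iterations excludes large relative decreases of singular values. Our contribution here is the error analysis of the accumulated product as a generalized inverse.

## 3. Convergence and Error Analysis

From now on $U_k,H_k,Z_k,X$ denote the computed matrices. The symbol $O(\cdot)$ bounds spectral norms, with constants depending only on $h$ and its evaluation scheme. We assume that, for some $r\ge1$ and $\nu\ge0$,

$$\|A\|\le1,\qquad \sigma_r(A)\ge1/\kappa,\qquad \sigma_{r+1}(A)\le\nu,\qquad \ell\kappa(\nu+\ell u)\le\gamma, \tag{3.1}$$

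where $\gamma>0$ is a sufficiently small constant of the same kind. Exact rank $r$ corresponds to $\nu=0$. Since $N=O(\ell)$, a product of $N$ factors of the form $1+O(\kappa(\nu+\ell u))$ is at most 2. We use this repeatedly.

Put $g_k(\sigma)=\sigma h_k(\sigma^2)$ and $g_k(U)=Uh_k(U^*U)=h_k(UU^*)U$. As long as $\|U_k\|\le2$, the model gives

$$H_k=h_k(U_k^*U_k)+O(u),\qquad U_{k+1}=U_kH_k+O(u)=g_k(U_k)+O(u). \tag{3.2}$$

For $k\ge K$, let $W_k$ be obtained from $U_k$ by replacing its $r$ largest singular values by 1 and the others by 0. Put $e_k=\|U_k-W_k\|$.

**Lemma 3.1.** *Under (3.1):*

(i) *$\|U_k\|\le1+O(\ell u)$ for $k\le K$;*

(ii) *$\sigma_r(U_K)\ge0.99$ and $\sigma_{r+1}(U_K)=O(\kappa(\nu+u))$;*

(iii) *$e_k\le0.01$ for $K\le k\le N$, $\sum_k e_k=O(1)$, and $e_N=O(u)$.*

**Proof.** (i) For $k<K$ we have $\sigma\le g_k(\sigma)\le1$ on $[0,1]$. Hence $g_k(1)=1$ and $0\le g_k'(1)\le1$. So $\eta_k=\max(0,\|U_k\|-1)$ satisfies $\eta_{k+1}\le\eta_k+C(\eta_k^2+u)$ for a constant $C$. Since $\ell^2u$ is small, induction gives $\eta_k\le2Cku$. Consequently, for $k<K$, the spectra of $h_k(U_k^*U_k)$ and $h_k(U_kU_k^*)$ lie in

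$$[\,1-O(\ell u),\ h_k(0)+O(\ell u)\,]. \tag{3.3}$$

(ii) We have $\sigma_{r+1}(U_{k+1})\le\|H_k\|\sigma_{r+1}(U_k)+O(u)$. Also $\prod_{k<K}h_k(0)=O(\kappa)$ and $h_k(0)\ge\min(\lambda,3/2)>1$. Summing a geometric series gives the bound on $\sigma_{r+1}(U_K)$.

Let $s_k=\sigma_r(U_k)$. By (3.3), $s_{k+1}\ge(1-O(\ell u))s_k-O(u)$, so $s_k\ge1/(2\kappa)$ for $k\le K$. In Stage 1, $g_k$ dominates the increasing function $\lambda\sigma/(1+a\sigma)$ on $[0,\|U_k\|]$. For $\sigma>1$ this follows from (3.3) and $a\ge2\lambda$. The error $O(u)$ in (3.2) is $O(u\kappa)s_{k+1}$, and therefore

$$\frac1{s_{k+1}}\le\frac{1+O(u\kappa)}{\lambda}\Big(\frac1{s_k}+a\Big).$$

Thus $1/s_{K_1}\le2\big(\kappa\lambda^{-K_1}+\frac a{\lambda-1}\big)\le1/s_*$. The Stage 2 map is increasing on $[0,1]$ and is applied a constant number of times. Hence $s_K\ge0.999-O(\ell u)\ge0.99$.

(iii) Parts (i) and (ii) give $e_K\le0.01$. The map $g(\sigma)=(5\sigma^3-3\sigma^5)/2$ fixes 0 and 1 with zero derivative, and $|g''|\le18$ within $0.01$ of these points. So $e_{k+1}\le9e_k^2+Cu\le\max(18e_k^2,2Cu)$. By induction,

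$$e_{K+j}\le\max\big(0.18^{2^j}/18,\ 2Cu\big),$$

which gives all three claims. ∎

Rounding creates spurious singular values, and these can grow to order $u\kappa$. The next lemma shows that their coupling with the genuine ones remains of order $\ell u$.

For the analysis only, choose orthonormal bases of $\mathbb C^m$ and $\mathbb C^n$ in which $U_K$ is diagonal with nonincreasing nonnegative entries. Partition all matrices with a leading block of size $r\times r$, allowing empty blocks. Then $W_K=\operatorname{diag}(I_r,0)$. Put

$$\omega_k=\max(\|U_k^{12}\|,\|U_k^{21}\|).$$

A matrix polynomial is Lipschitz on bounded sets. Comparing $U_k$ with its block diagonal part, we see that

$$\text{the off-diagonal blocks of } h_k(U_k^*U_k)\text{ and }h_k(U_kU_k^*)\text{ are }O(\omega_k). \tag{3.4}$$

**Lemma 3.2.** *Under (3.1), $\omega_k=O(\ell u)$ for $0\le k\le N$, and $W_k=W_K+O(\ell u)$ for $K\le k\le N$.*

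**Proof.** For $k<K$ we argue backward from $K$. Put $F_k=h_k(U_kU_k^*)$. By (3.2) and (3.3),

$$U_k=F_k^{-1}(U_{k+1}+O(u)),\qquad \|F_k^{-1}\|\le1+O(\ell u).$$

The second block column of $U_K$ has norm $\sigma_{r+1}(U_K)$. Applying the displayed relation to second block columns gives $\|U_k^{22}\|=O(\mu)$ for all $k\le K$, where $\mu=\kappa(\nu+\ell u)$.

Next,

$$U_{k+1}^{12}=F_k^{11}U_k^{12}+F_k^{12}U_k^{22}+O(u).$$

The block $F_k^{11}$ is a compression of the Hermitian matrix $F_k$, so its eigenvalues are at least $1-O(\ell u)$. The second term is $O(\mu\omega_k)$ by (3.4). The $(2,1)$ block is treated in the same way, using $h_k(U_k^*U_k)$. Therefore

$$(1-O(\mu))\,\omega_k\le\omega_{k+1}+O(u).$$

Since $\omega_K=0$ and $\ell\mu\le\gamma$, we obtain $\omega_k=O(\ell u)$ for $k\le K$.

For $k\ge K$ we argue forward. The eigenvalues of $\begin{bmatrix}0&U_k\\U_k^*&0\end{bmatrix}$ lie within $0.01$ of $\{-1,0,1\}$. Its Riesz projector for the circle $|z-1|=1/2$ has upper right block $W_k/2$. Replacing $U_k$ by $g_k(U_k)$ leaves this projector unchanged. The further perturbation in (3.2) changes it by $O(u)$, by the resolvent identity. Hence $W_k=W_K+O(\ell u)$.

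Finally, $U_k$ is block diagonal with respect to the projectors $W_kW_k^*$ and $W_k^*W_k$. Each equals $\operatorname{diag}(I_r,0)+O(\ell u)$, so $\omega_k=O(\ell u)$. ∎

## 4. Numerical Stability for the Moore–Penrose Inverse

**Theorem 4.1.** *Assume (1.2) and (3.1). There is a matrix $\tilde A$ of rank exactly $r$ such that*

$$\tilde A=A+O(\nu+\ell u),\qquad X=\tilde A^\dagger+O(\ell^2u\kappa), \tag{4.1}$$

$$U_NU_N^*=\tilde A\tilde A^\dagger+O(\ell u),\qquad U_N^*U_N=\tilde A^\dagger\tilde A+O(\ell u). \tag{4.2}$$

*In particular, if $\nu=0$, $\|A\|^{-1}=O(1)$ and $\kappa=O(\|A^\dagger\|)$, then $X$ is $O(\ell^2u)$-stable.*

**Proof.** *The factors.* By (3.4) and Lemma 3.2, the off-diagonal blocks of every $H_k$ are $O(\ell u)$. For $k<K$, (3.3) gives

$$\|(H_k^{11})^{-1}\|\le1+O(\ell u),\qquad \|H_k\|\le h_k(0)+O(\ell u).$$

For $k\ge K$, the bound $e_k\le0.01$ gives $\|h_k(U_k^*U_k)-W_k^*W_k\|\le2e_k$. Hence

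$$\|H_k-\operatorname{diag}(I_r,0)\|\le2e_k+O(\ell u).$$

Put $Y_k=H_0^{11}\cdots H_{k-1}^{11}$. Since $\sum e_k=O(1)$, these estimates show that, for all $k$,

$$\|Y_k^{-1}\|=O(1),\qquad \|H_k\|\ge\tfrac12,\qquad \|Y_N\|\le\prod_{k<N}\|H_k\|=O(\kappa). \tag{4.3}$$

*The backward error.* We have $U_k^{12}H_k^{21}=O(\ell^2u^2)=O(u)$. So the leading blocks satisfy $U_{k+1}^{11}=U_k^{11}H_k^{11}+\Delta_k$ with $\Delta_k=O(u)$. Unrolling this recurrence gives

$$U_N^{11}Y_N^{-1}=A^{11}+\sum_{k<N}\Delta_kY_{k+1}^{-1}=A^{11}+O(\ell u).$$

By Lemmas 3.1 and 3.2,

$$U_N=\operatorname{diag}(I_r,0)+O(\ell u). \tag{4.4}$$

Thus $Y_N^{-1}=A^{11}+O(\ell u)$. Define $\tilde A=\operatorname{diag}(Y_N^{-1},0)$. Then (4.2) follows from (4.4).

The blocks $A^{12}$ and $A^{21}$ are $O(\ell u)$ by Lemma 3.2 with $k=0$. Therefore

$$\min\big(\sigma_r(A^{11}),\|A^{22}\|\big)\le\sigma_{r+1}\big(\operatorname{diag}(A^{11},A^{22})\big)\le\nu+O(\ell u).$$

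But $\sigma_r(A^{11})\ge\|Y_N\|^{-1}-O(\ell u)$, which exceeds the right side by (4.3) and the smallness of $\gamma$. Hence $\|A^{22}\|\le\nu+O(\ell u)$. This proves the first part of (4.1).

*The forward error.* By (1.2) and induction,

$$\|Z_N-H_0\cdots H_{N-1}\|\le\big((1+u)^N-1\big)\prod_{k<N}\|H_k\|=O(\ell u\kappa).$$

Replace the factors $H_k$, one at a time, by their block diagonal parts. This does not increase their norms. By (4.3), each replacement changes the product by $O(\ell u\kappa)$. So $Z_N$ is within $O(\ell^2u\kappa)$ of a block diagonal matrix of norm $O(\kappa)$ with leading block $Y_N$. With (4.4), this gives

$$X=\operatorname{diag}(Y_N,0)+O(\ell^2u\kappa)=\tilde A^\dagger+O(\ell^2u\kappa).\qquad∎$$

We add two remarks for the case $\nu=0$.

1. All four Penrose equations hold to their natural accuracy. The matrices $AXA-A$, $AX-(AX)^*$ and $XA-(XA)^*$ are $O(\ell^2u\kappa)$, and $XAX-X=O(\ell^2u\kappa^2)$.
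2. If $\kappa$ satisfies (3.1) but is a crude overestimate, (4.1) shows that $\|X\|$ is still within a factor 2 of $\|A^\dagger\|$. A second run can use this information.

## 5. Numerical Stability for the Outer Inverse

Let $\|A\|,\|G\|\le1$ and $\operatorname{rank}G=r\ge1$. Suppose that $A^{(2)}_{R(G),N(G)}$ exists and has norm at most $\kappa$, and that $\|G^\dagger\|\le\kappa_G$, where $\kappa,\kappa_G\ge2$. In this section $\ell=\log_2(\kappa\kappa_G)+\log_2\log_2(1/u)$. The algorithm has three steps.

1. Run (2.2) on $G$ with parameter $\kappa_G$. Form $\hat P=U_NU_N^*$ and $\hat Q=U_N^*U_N$.
2. Run (2.2) on $\frac12\hat QA\hat P$ with parameter $8\kappa$. Let $V$ be half of the output.
3. Return $X=\hat PV\hat Q$.

**Theorem 5.1.** *In the model (1.2), if $\ell^2u\kappa\kappa_G$ is sufficiently small, there are $\tilde A=A+O(\ell u)$ and $\tilde G=G+O(\ell u)$, with $\operatorname{rank}\tilde G=r$, such that*

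$$X=\tilde A^{(2)}_{R(\tilde G),N(\tilde G)}+O(\ell^2u\kappa).$$

**Proof.** Theorem 4.1 provides $\tilde G$ such that $\hat P$ and $\hat Q$ are within $O(\ell u)$ of $P=\tilde G\tilde G^\dagger$ and $Q=\tilde G^\dagger\tilde G$. The orthogonal projectors $P$ and $GG^\dagger$ have equal rank, so

$$\|P-GG^\dagger\|=\|(I-P)GG^\dagger\|=\|(I-P)(G-\tilde G)G^\dagger\|=O(\ell u\kappa_G).$$

Similarly $Q=G^\dagger G+O(\ell u\kappa_G)$. By (1.3), the matrix $B=QAP$ therefore has rank $r$ and $\sigma_r(B)\ge1/(2\kappa)$.

The input of Step 2 is $\frac12B+O(\ell u)$. It satisfies (3.1) with parameter $8\kappa$ and $\nu=O(\ell u)$. Thus some $\tilde B=B+O(\ell u)$ of rank $r$ satisfies $V=\tilde B^\dagger+O(\ell^2u\kappa)$. Since $\|\tilde B^\dagger\|=O(\kappa)$,

$$X=P\tilde B^\dagger Q+O(\ell^2u\kappa).$$

Use bases adapted to $Q$ and $P$, so that $B=\operatorname{diag}(A^{11},0)$. The block $C=\tilde B^{11}=A^{11}+O(\ell u)$ has an inverse of norm $O(\kappa)$, and the other blocks of $\tilde B$ are $O(\ell u)$. Because $\tilde B$ has rank $r$,

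$$\tilde B=\begin{bmatrix}I\\L\end{bmatrix}C\begin{bmatrix}I&M\end{bmatrix},\qquad L=\tilde B^{21}C^{-1},\quad M=C^{-1}\tilde B^{12},\quad\|L\|,\|M\|\le1.$$

The leading block of $\tilde B^\dagger$ is then the inverse of

$$C'=(I+L^*L)C(I+MM^*)=C+L^*\tilde B^{21}+\tilde B^{12}M^*+L^*\tilde B^{22}M^*=A^{11}+O(\ell u).$$

Let $\tilde A$ be $A$ with its leading block replaced by $C'$. By (1.3), $P\tilde B^\dagger Q=\tilde A^{(2)}_{R(\tilde G),N(\tilde G)}$. ∎

## 6. Computational Efficiency

If $h$ is evaluated with $b$ products, Stage 1 costs $(b+3)\lceil\log_\lambda\kappa\rceil$ products. A simple choice is

$$h(t)=1+\tfrac85(1-t)^2,\qquad b=1,\qquad\lambda=2.6. \tag{6.1}$$

It is admissible because $\sigma(1-\sigma)(1+\sigma)^2$ attains its maximum on $[0,1]$ at $(1+\sqrt{17})/8$, where it is less than $5/8$.

For comparison, (1.4) started at $X_0=A^*$ needs about $2\log_p\kappa$ loops. The leading coefficients are as follows.

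| Method | Coefficient of $\log_2\kappa$ | Stable in the sense of (1.1) |
|---|---|---|
| Newton–Schulz | 4 | no (Example 7.1) |
| PM of [13] | 3.36 | no (Example 7.1) |
| (2.2) with (6.1) | 2.90 | yes |
| (2.2) with (6.2) below | $1+\varepsilon$ | yes |

Put $J=[-1,-1/\kappa]\cup[1/\kappa,1]$. We use Bernstein's inequality: a polynomial $f$ of degree at most $d$ satisfies $|f'(x)|\le d(1-x^2)^{-1/2}\max_{[-1,1]}|f|$ for $|x|<1$.

**Theorem 6.1.** *For every $\varepsilon>0$ there is an admissible $h$ for which the algorithm of Theorem 4.1 uses at most*

$$(1+\varepsilon)\log_2\kappa+4\log_2\log_2(1/u)+O(1)$$

*products, and that of Theorem 5.1 uses at most $(1+\varepsilon)\log_2(\kappa\kappa_G)+O(\log\log(1/u))$. The constants, including those in the error bounds, depend on $\varepsilon$.*

*Conversely, consider an algorithm whose operations and scalars depend only on $\kappa$ and $u$. If it achieves $\|I-AX\|\le1/2$ in exact arithmetic for all $3\times3$ matrices with $\|A\|=1$ and $\|A^{-1}\|=\kappa$, it uses at least $\log_2\kappa-3$ products.*

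**Proof.** For $j\ge2$, let $\delta=j/2^j$ and let $\mathsf T$ be the Chebyshev polynomial of degree $2^j$. Put

$$q(t)=\frac{\mathsf T(1+\delta^2-t)}{\mathsf T(1+\delta^2)},\qquad h(t)=1+\frac{(1-t)\,q(t)^2}{2\delta}. \tag{6.2}$$

On $[0,1]$ we have $|q|\le1=q(0)$, so $1\le h\le h(0)$. Since $1+\delta^2\ge\cosh\delta$, the denominator of $q$ is at least $\cosh j$. Thus $q(t)^2\le4e^{-2j}\le\delta$ for $\delta^2\le t\le1$. It follows that $\sigma q(\sigma^2)^2\le\delta$ on all of $[0,1]$. Hence

$$\sigma h(\sigma^2)\le\sigma+\tfrac12(1-\sigma^2)\le1,$$

and $h$ is admissible with $\lambda=1+2^{j-1}/j$. The polynomial $\mathsf T$ is the $j$th iterate of $x\mapsto2x^2-1$, so $b=j+2$. The ratio $(j+5)/\log_2\lambda$ tends to 1. Stages 2 and 3 cost $3K_2+4K_3$ products. This proves the upper bounds.

The converse is the usual degree argument. On $A=\operatorname{diag}(x,1,1/\kappa)$ with $x\in J$, an algorithm with $M$ products outputs $p(A)$, where $\deg p\le2^M$. The polynomial $f=1-xp(x)$ has $f(0)=1$ and $|f|\le1/2$ on $J$. So $|f|$ falls from its maximum on $[-1,1]$ to half that value within distance $1/\kappa$, inside $[-1/\kappa,1/\kappa]$. Bernstein's inequality gives $2^M+1\ge\sqrt3\,\kappa/4$, whence $M\ge\log_2\kappa-3$. ∎

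## 7. Short Superlinear Loops Cannot Be Stabilized

We first make the known one-sided behaviour of (1.4) explicit. Let $E_{12}$ and $E_{21}$ denote matrix units.

**Example 7.1.** Take $A=\operatorname{diag}(1/\kappa,1)$ and $X=A^{-1}$. Let the product $AX$ carry the error $\Delta=u\kappa E_{12}$, which (1.2) allows. Since $\Delta^2=0$, a loop (1.4) of any order returns $X'=X-X\Delta$, however its polynomial in $R_k$ is factored. Then $\|I-X'A\|=u\kappa^2$. The stabilizing step of [13] gives $X'AX'=X-2X\Delta$, which doubles this residual.

One might hope to repair this by mixing left and right corrections, or by using $A^*$ and $X^*$. We show that every repair of fixed length fails.

A **loop with $c$ products** is a fixed sequence of linear combinations, conjugate transpositions and $c\ge1$ products that computes a matrix $\Phi(A,X)$ from $I$, $A$ and $X$. Its complex scalars may depend on $\kappa$ and $u$. Let $\mathcal A$ be the set of real diagonal matrices of order $2c+4$ with $\|A\|=1$ and $\|A^{-1}\|=\kappa$. Call the loop **superlinear** if

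$$\Phi(A,A^{-1}+E)=A^{-1}+o(\|E\|)\quad\text{as }E\to0,\qquad\text{for every }A\in\mathcal A.$$

**Theorem 7.1.** *Consider a superlinear loop with $c$ products, and let $\kappa\ge8\cdot4^c$. There are $A\in\mathcal A$ and a single error allowed by (1.2), in one of the products, such that the loop maps $X=A^{-1}$ to a matrix $X'$ with*

$$\max\big(\|I-AX'\|,\|I-X'A\|\big)\ge\frac{u\kappa^2}{1536\,c\,32^c}.$$

*Consequently, keeping both residuals below $u\kappa^{1+o(1)}$ requires $c\ge(\frac15-o(1))\log_2\kappa$.*

Put $d=2^c$, $\rho_0=d/\kappa$, $\rho_1=1/d$ and $\theta=\rho_0/\rho_1\le1/8$. Write $\|f\|_J=\max_J|f|$. We need an estimate of Bernstein–Walsh type.

**Lemma 7.1.** *A Laurent polynomial $f$ with exponents in $[-d,d]$ satisfies $|f(z)|\le4\|f\|_J$ on the circles $|z|=\rho_0$ and $|z|=\rho_1$.*

**Proof.** The rational function

$$v(z)=\frac{z-1/(\kappa z)}{1-1/\kappa}$$

has degree two and maps each half of $J$ onto $[-1,1]$. Hence $v^{-1}([-1,1])=J$. Off $J$, take the branch $w=v+\sqrt{v^2-1}$ with $|w|>1$. It has simple poles at 0 and $\infty$, and $|w|\to1$ on $J$. The maximum principle for $f/w^d$ gives

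$$|f|\le\|f\|_J|w|^d\le\|f\|_J\,e^{d|v|}.$$

On the two circles, $d|v|\le(1+\theta)/(1-1/\kappa)\le36/31<\ln4$. ∎

**Proof of Theorem 7.1.** *Step 1: linearization.* Adjoin to every intermediate matrix its conjugate transpose, giving each product $BC$ the partner $C^*B^*$. As $A=A^*$, we obtain a program without transpositions, with inputs $I,A,X,X^*$ and with $2c$ products $B_iC_i$. An error $\Delta$ in an original product appears as $\Delta^*$ in its partner.

For $X=A^{-1}$ and no errors, $B_i=f_i(A)$ and $C_i=g_i(A)$, where $f_i,g_i$ are Laurent polynomials with exponents in $[-d,d]$. The Laurent polynomial of the output is $1/x$. Take

$$A=\operatorname{diag}(s,t,1,1/\kappa,x_1,\dots,x_{2c}),\qquad s,t\in J,$$

where the $x_k$ are points at which the $2c$ factors of the original products attain their maximum modulus on $J$. Then $\|B_i\|=\|f_i\|_J$ and $\|C_i\|=\|g_i\|_J$ for all $i$.

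We follow the $(1,2)$ entries of first-order perturbations. If these entries are $\alpha$ for $B_i$, $\beta$ for $C_i$, and $\xi_i$ for the rounding error, then the entry for the product is

$$f_i(s)\beta+g_i(t)\alpha+\xi_i. \tag{7.1}$$

By superlinearity, a perturbation of $X$ contributes nothing to the output. So the output entry is $\sum_i n_i(s,t)\xi_i$ for certain Laurent polynomials $n_i$. A path through the program meets at most one product of each pair, and the factors of the $j$th pair have exponents of modulus at most $2^{j-1}$. Hence the exponents of $n_i$ have modulus at most $d-1$. Define

$$\Gamma=\max_i\ \max_{s,t\in J}\ \|f_i\|_J\|g_i\|_J\max(|s|,|t|)\,|n_i(s,t)|.$$

*Step 2: an identity forced by superlinearity.* Define a linear map $D$ on Laurent polynomials, and its defect $\partial$, by

$$Dx^a=0\quad(a\ge0),\qquad Dx^{-b}=\sum_{\substack{j,k\ge0\\ j+k=b-1}}s^{-k}t^{-j}\quad(b\ge1),$$

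$$\partial(f,g)=D(fg)-f(s)\,Dg-g(t)\,Df.$$

In the linear recurrence (7.1), perturb $X$ by $E_{12}+E_{21}$ and take $\xi_i=\partial(f_i,g_i)$. The inputs $I$ and $A$ have entry $0=D1=Dx$. The inputs $X$ and $X^*$ have entry $1=Dx^{-1}$. By induction, every intermediate matrix with Laurent polynomial $f$ has entry $Df$. For the output this says

$$\sum_{i=1}^{2c}n_i(s,t)\,\partial(f_i,g_i)=1. \tag{7.2}$$

This holds on $J\times J$, and hence as an identity of Laurent polynomials.

*Step 3: the constant term.* The defect $\partial(x^a,x^b)$ vanishes unless $ab<0$. For $a,b\ge1$,

$$\partial(x^a,x^{-b})=-\sum_{\substack{j+k=b-1\\ j\ge0,\ 0\le k<a}}s^{a-k}t^{-j},$$

and $\partial(x^{-b},x^a)$ is the same expression with $s$ and $t$ exchanged. Write $\hat f(k)$ for the coefficient of $x^k$ in $f$. Then $\partial(f,g)=-\Psi_{f,g}(s,t)-\Psi_{g,f}(t,s)$, where

$$\Psi_{f,g}(s,t)=\sum_{j,k\ge0,\ m\ge1}\hat f(k+m)\,\hat g(-j-k-1)\,s^mt^{-j}.$$

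Lemma 7.1 and Cauchy's estimates give $|\hat f_i(a)|\le4\|f_i\|_J\rho_1^{-a}$ and $|\hat g_i(-b)|\le4\|g_i\|_J\rho_0^{\,b}$. On the torus $|s|=\rho_0$, $|t|=\rho_1$, we therefore have

$$|\Psi_{f_i,g_i}|\le16\|f_i\|_J\|g_i\|_J\frac{\rho_0\theta}{(1-\theta)^3}\le24\rho_0\theta\,\|f_i\|_J\|g_i\|_J.$$

Apply Lemma 7.1 to $t\,n_i(s,t)$ in each variable. On the same torus this gives $\|f_i\|_J\|g_i\|_J|n_i|\le16\Gamma/\rho_1$.

The constant term of $n_i\Psi_{f_i,g_i}$ is its mean over the torus, so it has modulus at most $384\theta^2\Gamma$. The same bound holds for $n_i(s,t)\Psi_{g_i,f_i}(t,s)$, by using $s\,n_i$ and the torus with the two radii exchanged. Taking constant terms in (7.2) yields $1\le4c\cdot384\theta^2\Gamma$, that is,

$$\Gamma\ge\frac{\kappa^2}{1536\,c\,16^c}.$$

*Step 4: a finite error.* Fix $i,s,t$ attaining $\Gamma$. For $\tau\in[-1,1]$, give the $i$th product the error $\tau u\|B_i\|\|C_i\|E_{12}$. If that product is an adjoined partner, put the transposed error in the original product. This is allowed by (1.2), and the other product of the pair receives no error in its $(1,2)$ entry.

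The $(1,2)$ entry of $X'$ is a polynomial $p(\tau)$ of degree at most $d$, with $p'(0)=u\|B_i\|\|C_i\|\,n_i(s,t)$. By Bernstein's inequality, $|p(\tau)|\ge|p'(0)|/d$ for some $\tau$. The $(1,2)$ entries of $AX'$ and $X'A$ are $s\,p(\tau)$ and $t\,p(\tau)$. One of them has modulus at least $u\Gamma/d$, which is the claimed bound.

The last assertion of the theorem follows from this bound, and is immediate when $\kappa<8\cdot4^c$. ∎

## 8. Concluding Comments

Self-correction is usually counted as the numerical strength of hyperpower iterations. Theorem 7.1 shows that, in a short superlinear loop, it is also what prevents mixed stability. Iteration (2.2) escapes the theorem because it reads $A$ only once and never forms a residual of $X$. Its errors are not corrected, but each amounts to a small change in the input or the output.

The lower bound concerns worst-case errors in the normwise model. It does not assert that a particular floating point implementation commits those errors. The constants for (6.2) deteriorate as $\varepsilon\to0$, so (6.1) is the more plausible choice in practice. We have not run numerical tests.

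Two questions remain open. One is whether the factor $\ell^2$ in (4.1) can be reduced to $\ell$. The other concerns the Drazin inverse: Theorem 5.1 treats the power of $A$ that serves as $G$ as an independent input, and we do not know a corresponding result in which only $A$ is perturbed.
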